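# The sample size per site needed to select simultaneous signals with FDR control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simultaneous signal is a group of predictors that is conditionally associated with the outcome at every one of $K$ sites. Knockoff filters select such signals with finite-sample false discovery rate (FDR) control, but they lose power as $K$ grows, and this loss has been attributed to the union null hypothesis itself. We determine, up to constants, the number of patients per site that any procedure needs in three settings: equal effects, arbitrary effects, and many non-mutual signals. With $s\ge K$ signals among $M$ groups, each of strength at least $b$ and equal across sites, the answer is $b^{-2}\{\log(M/s)/K+\sqrt{K/s}\}$. Every knockoff filter needs order $b^{-2}\log K$. Thus the sample size of a pooled analysis suffices until $K$ is of order $\{s\log^2(M/s)\}^{1/3}$, and a site may have far fewer patients than there are signals. The procedure attaining these rates controls the FDR in finite samples for every outcome model. It rests on a variance inequality for knockoff signs that covers non-null groups as well as null ones.

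**Keywords**: FDR, Knockoffs, Minimax rate, Replicability, Union null, Variable selection

## 1 Introduction

Research networks now collect the same candidate risk factors at dozens of sites. Pooling the records gives high power, but a pooled finding may be absent from some sites. Requiring evidence from each site gives a stronger conclusion, but it seems to require every site to be large. In this paper we find how large the sites must be.

### 1.1 Many sites with few patients each

Wang et al. (2023) proposed the generalized simultaneous (GS) knockoff filter and applied it to long COVID in a network of 83 sites. Only six sites had more than 1,000 recorded cases, and four were analyzed. In their simulations, pooling was the most powerful method when all signals were shared, and it lost FDR control otherwise. They name the decline of power with the number of sites and of non-mutual signals as the first limitation of their method.

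Two questions follow. How much of this decline is unavoidable? And can a procedure that is always valid match pooling when the sites happen to agree?

### 1.2 The sample size problem for simultaneous signals

Write $[N]=\{1,\dots,N\}$. There are $K\ge2$ independent sites, and site $k$ has $n$ i.i.d. copies of $(X^k,Y^k)$. Its predictors form disjoint groups $G_{k1},\dots,G_{kM}$. Variable types, group sizes and distributions may differ between sites. Define

$$H^k_{0m}:\ Y^k\perp\!\!\!\perp X^k_{G_{km}}\mid X^k_{-G_{km}},\qquad \mathcal H=\{m: H^k_{0m}\text{ holds for some }k\}.$$

The simultaneous signals are $\mathcal S=[M]\setminus\mathcal H$. A group that is non-null at some sites but not all is a *non-mutual signal*. For a selected set $\widehat{\mathcal S}$, let

$$\mathrm{FDP}=\frac{|\widehat{\mathcal S}\cap\mathcal H|}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP},\qquad \mathrm{Power}=\frac{\mathbb E|\widehat{\mathcal S}\cap\mathcal S|}{|\mathcal S|}.$$

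Fix $q\in(0,1/2)$. We work in the Model-X setting, where valid knockoffs are available and the laws of $Y^k\mid X^k$ are unrestricted. We seek the smallest $n$ for which a procedure has FDR at most $q$ under every outcome model, and power at least $1-q$ on a given class of alternatives.

### 1.3 Related prior work

Knockoffs were introduced by Barber and Candès (2015) and Candès et al. (2018). For union nulls, Dai and Zheng (2023) and Wang et al. (2023) multiply knockoff statistics across sites, and Li et al. (2022) count their signs. Wang et al. (2022) and Deng et al. (2023) combine site-level p-values. Liu and Lin (2026) study nearly minimax rejection regions for the same composite null. To our knowledge, the minimax sample size as a function of $K$, $M$ and the number of signals has not been determined.

Our proofs use several established techniques. The cost of locating a common support is familiar from multi-task learning (Kolar et al., 2011). Our homogeneity statistic is a version of that of Cochran (1954), and its lower bound follows signal detection arguments of Baraud (2002) and Ingster et al. (2010). Polynomial approximation and moment matching are used as in Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019).

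The closest results show that non-null effects can be counted when they cannot be identified. Carpentier and Verzelen (2019, 2021) do this in Gaussian sequence and linear models, Brennan et al. (2020) for independent statistics from a known family, and Kline and Walters (2019) for binomial experiments. These settings specify the joint behavior of the non-null statistics, which an arbitrary regression model does not appear to do.

Testing a proposed output on held-out data is in the spirit of Angelopoulos et al. (2021). Our bound for knockoff filters uses the masked-data view of Spector and Fithian (2022) and is related to the impossibility results of Li and Fithian (2021).

### 1.4 Our contribution

- We show that patient-level knockoff signs of different groups behave as if independent, up to a factor of two in variance, under every outcome model (Lemma 2.3). This yields a method that certifies a whole list of discoveries with finite-sample FDR control (Theorem 4.1).
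- We obtain matching upper and lower bounds on the sample size per site for three classes of alternatives (Theorem 4.2). The lower bounds cover all procedures, including those that pool the raw data.
- We prove that the power of every knockoff filter, in excess of $q$, decays exponentially in $K$. Such filters can need polynomially more patients than necessary (Theorem 4.4 and Corollary 4.5).
- For fixed $K$ and many signals, we show that a method which works under the true model can be given a finite-sample, model-free guarantee by holding out a vanishing fraction of the patients (Theorem 4.6).

## 2 Patient-level knockoff signs

We omit the site index where it is not needed.

**Definition 2.1.** (Group knockoffs) $\widetilde X$ is a group Model-X knockoff of $X$ if $\widetilde X\perp\!\!\!\perp Y\mid X$, and exchanging $X_{G_m}$ with $\widetilde X_{G_m}$ for any set of groups preserves the law of $(X,\widetilde X)$. Knockoffs are drawn independently for different patients.

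**Definition 2.2.** (Signs and strengths) Each site fixes a real-valued score $f_{km}$ for each group and a function $\phi_k$ with values $\pm1$. The *sign* of a patient for group $m$, and the *strength* of that group, are

$$U_{km}=\phi_k(Y^k)\,\mathrm{sign}\{f_{km}(X^k_{G_{km}})-f_{km}(\widetilde X^k_{G_{km}})\},\qquad\theta_{km}=\mathbb E\,U_{km}.$$

Ties are broken by independent fair coins.

**Lemma 2.3.** For every outcome model, the following hold.

(i) $H^k_{0m}$ implies $\theta_{km}=0$. Also $\sum_m\theta_{km}^2\le1$ for every $k$.

(ii) If each $T_m$ is any function of the signs of all patients, at all sites, for group $m$, then

$$\mathrm{Var}\Big(\sum_mT_m\Big)\le2\sum_m\mathrm{Var}(T_m).$$

The proof is in Appendix A.

Our lower bounds use *Gaussian linear models*. These have singleton groups, $X^k\sim N(0,I_M)$, and $Y^k=X^{k\top}\beta^k+\sigma_k\varepsilon$, with $\sigma_k>0$ and independent standard normal noise. To define their strengths, take $\widetilde X^k$ to be an independent copy of $X^k$, with $f_{km}(x)=x$ and $\phi_k=\mathrm{sign}$. Then $\theta_{km}=\frac2\pi\arcsin\big(\beta^k_m/\sqrt{2\mathrm{Var}\,Y^k}\big)$, so

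$$|\theta_{km}|\ge|\beta^k_m|/4\qquad\text{when }\sigma_k=1\text{ and }\|\beta^k\|\le1.\tag{1}$$

**Definition 2.4.** (Votes) For odd $r$, the *vote* of a batch of $r$ patients from site $k$ on group $m$ is the majority of their signs. Its mean is denoted by $\psi_r(\theta_{km})$.

## 3 Certified Simultaneous Selection Method

The *certified simultaneous* (CS) method uses $n-n'$ *proposal* patients per site to form a list $A$. It uses the remaining $n'$ *held-out* patients to bound the number of false entries in $A$. It does not need to determine which entries these are.

### 3.1 Preliminaries

**Definition 3.1.** (Certificate) A certificate with constants $\alpha,\nu\ge0$ is a family of statistics $T_m$, each depending only on the proposal data and the held-out signs for group $m$. Conditionally on the proposal data, and for every outcome model, it must satisfy

$$g_m:=\mathbb E\,T_m\ge\mathbf 1\{m\in\mathcal H\},\qquad\mathrm{Var}(T_m)\le\alpha g_m+\nu.$$

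We use four certificates, with a tuning parameter $b\in(0,1)$. When one calls for $J\le n'$ batches, let $r$ be the largest odd integer not exceeding $n'/J$, so that $r\ge n'/(3J)$. Let $B^{(1)}_{km},\dots,B^{(J)}_{km}$ be the votes of $J$ disjoint held-out batches of size $r$, and put $\psi_0=\psi_r(b)$.

**(C1) Homogeneity.** Take $J=2$, $n'\le n/2$ and $\gamma\in[1/K,1]$. Compute one more vote from $r$ proposal patients at each site. Let $\tau_m$ be a point of $\{\tau:|\tau|\ge\psi_0\}$ nearest to the average of these $K$ votes. Define

$$Z^{(j)}_m=\big(1-B^{(j)}_{km}/\tau_m\big)_{k\in[K]},\qquad\Gamma=I_K-(1-\gamma)\mathbf 1\mathbf 1^\top/K,\qquad T_m=2Z_m^{(1)\top}\Gamma Z_m^{(2)}.$$

With $\rho=\psi_0^{-2}-1$, the constants are $\alpha=4\rho+20/\gamma$ and $\nu=8K\rho^2$.

**(C2) Polynomial sum.** Take $J=4D$ with $D\ge1$. Let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$, put $\delta=\psi_0^2$, and factor

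$$Q(y)=\mathrm{Ch}_D\Big(\frac{1+\delta-2y}{1-\delta}\Big)\Big/\mathrm{Ch}_D\Big(\frac{1+\delta}{1-\delta}\Big)=\prod_{i=1}^D\Big(1-\frac y{y_i}\Big).$$

Define

$$L_{km}=\prod_{i=1}^D\Big(1-\frac{B^{(4i-3)}_{km}B^{(4i-2)}_{km}}{y_i}\Big)\Big(1-\frac{B^{(4i-1)}_{km}B^{(4i)}_{km}}{y_i}\Big),\qquad T_m=\sum_kL_{km}.$$

The constants are $\alpha=0$ and $\nu=K\,36^{2D}$.

**(C3) Sitewise.** Require $n'b^2\ge8$. Set $T_m=2$ if the mean held-out sign at some site has absolute value below $b/2$, and $T_m=0$ otherwise. The constants are $\alpha=2$ and $\nu=0$.

**(C4) Polynomial product.** With $L_{km}$ as in (C2), set $T_m=1-\prod_k(1-L_{km})$. The constants are $\alpha=0$ and $\nu=37^{2DK}$.

Lemma A.2 verifies that these are certificates.

### 3.2 Algorithm

- *Step 1: Signs.* Each site generates group knockoffs, computes its signs, and splits its patients without looking at the data.

- *Step 2: Proposal.* Form a list $A\subseteq[M]$ from the proposal data by any method. Let $\bar U_{km}$ be the mean proposal sign, and let $\bar U'_{km},\bar U''_{km}$ be the means over two disjoint sets of $\lfloor(n-n')/2\rfloor$ proposal patients. The lists used in Theorem 4.2 are
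$$A_1=\Big\{m:\Big|\frac1K\sum_k\bar U_{km}\Big|\ge\frac b2\Big\},\qquad A_2=\Big\{m:\frac1K\sum_k\bar U'_{km}\bar U''_{km}\ge\frac{b^2}2\Big\},$$
$$A_3=\Big\{m:\min_k|\bar U_{km}|\ge\frac b2\Big\}.$$

- *Step 3: Certificate.* For one certificate, chosen without the held-out data, compute $T=\sum_{m\in A}T_m$.

- *Step 4: Selection.* Return $\widehat{\mathcal S}=A$ if
$$T+\frac\alpha q+\sqrt{\frac{2(\alpha+\nu)|A|}q}\le q|A|,\tag{2}$$
and return the empty set otherwise.

With these lists, each site sends only means and votes, in one round of communication.

## 4 Main results

**Theorem 4.1.** For any proposal, any certificate and any outcome models, the CS procedure has $\mathrm{FDR}\le q$.

The proof is in Appendix B.

We consider three classes of alternatives. In each, there are exactly $s$ simultaneous signals, and they satisfy $|\theta_{km}|\ge b$ at every site. Write $\lambda=\log(M/s)$.

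| Class | Further conditions | Rate |
|---|---|---|
| $\mathcal P_1$ | no non-mutual signals, and $\theta_{km}$ does not depend on $k$ | $R_1=\dfrac\lambda K+\log\Big(1+\sqrt{K/s}\Big)$ |
| $\mathcal P_2$ | no non-mutual signals; sizes and directions are arbitrary | $R_2=\dfrac\lambda K+\sqrt{\dfrac\lambda K}+\dfrac{\log^2K}{\log(sK)}$ |
| $\mathcal P_3$ | at most $t$ non-mutual signals; sizes and directions are arbitrary | $R_3=\dfrac\lambda K+\log\dfrac{Kt}s$ |

**Theorem 4.2.** (Main theorem) There are constants $c,C>0$, depending only on $q$, with the following property. Let $K\ge2$, $s\ge C$ and $M\ge s\log s$. For $\mathcal P_3$, also let $Cs\le t\le M-s$. Then for $j=1,2,3$:

(a) If $nb^2\ge CR_j$, a CS procedure has power at least $1-q$ throughout $\mathcal P_j$, whatever the covariate and outcome distributions.

(b) Suppose that $b^{-2}$ is at least $Cs$, $Cs\log^2s$ or $Ct$, for $j=1,2,3$ respectively. If $nb^2\le cR_j$, then every procedure with $\mathrm{FDR}\le q$ in all Gaussian linear models has power below $1-q$ in some Gaussian linear model in $\mathcal P_j$.

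The proof is in Appendix C. The tuning in (a) uses $s$, $b$ and the class, but FDR control does not depend on these being right. Lemma 2.3(i) forces $b^{-2}\ge s$, so for $\mathcal P_1$ the restriction in (b) costs only a constant factor.

To compare with existing methods, draw independent fair bits $\xi_{km}\in\{\pm1\}$. At site $k$, exchange the columns of group $m$ with their knockoffs when $\xi_{km}=-1$. Let $\mathcal M$ consist of the resulting matrices and all outcomes. The data and knockoffs are a function of $(\mathcal M,\xi)$.

**Definition 4.3.** A possibly randomized rule $\widehat{\mathcal S}(\mathcal M,\xi)$ is a *knockoff filter* at level $q$ if the following holds. Fix $\mathcal M$, a set $\mathcal E\subseteq[K]\times[M]$ and the bits outside $\mathcal E$, and let the bits in $\mathcal E$ be independent and fair. Then the expected proportion of selected groups that have a bit in $\mathcal E$ is at most $q$.

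This includes every method whose guarantee uses only the symmetry of null site-level knockoff statistics. Examples are the Model-X GS knockoff+ filter, with any statistics and any admissible combining function, and the filter of Li et al. (2022) with selective SeqStep+.

**Theorem 4.4.** Let every site follow the Gaussian linear model with $\sigma_k=1$, the first $s$ coefficients equal to $\beta_0>0$, and the others zero. For any valid knockoffs, every knockoff filter at level $q$ satisfies

$$\mathrm{Power}\le q+\big\{1-e^{-2\beta_0^2(n+s)}\big\}^{K/2}.$$

**Corollary 4.5.** Under the conditions of Theorem 4.2, with $C$ large enough, let $b^{-2}=Cs$ and $\max(K,\lambda)\le s$. The optimal sample size per site on $\mathcal P_1$ is of order

$$\frac{s\lambda}K+\sqrt{sK}.$$

It has the same order as for an analyst who knows that the sites are identical if and only if $K^3=O(s\lambda^2)$. Its minimum over $K$ is of order $s^{2/3}\lambda^{1/3}$. Every knockoff filter needs at least order $s\log K$.

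The proofs of Theorem 4.4 and Corollary 4.5 are in Appendix D. The scaling $b^{-2}\asymp s$ corresponds to signals that together explain a fixed share of the outcome variance.

For fixed $K$, certification need not cost even a constant factor, and non-mutual signals are unrestricted. Put $\mathcal S_b=\{m:\min_k|\theta_{km}|\ge b\}$.

**Theorem 4.6.** Fix $K$ and $\epsilon>0$. Consider any sequence of problems and proposals, and numbers $s\to\infty$ with $n'b^2\log s\to\infty$. Suppose that, with probability tending to one, $|A|\ge s$ and $|A\setminus\mathcal S_b|\le(q-\epsilon)|A|$. Then the CS procedure with (C4) and $D=\lfloor\log s/(15K)\rfloor$ returns $A$ with probability tending to one.

The proof is in Appendix E. If $nb^2$ is bounded away from zero, one may take $n'=\lceil n/\sqrt{\log s}\rceil=o(n)$. The proposal can be a pooled analysis or a Bayes rule for a working model. If it meets the stated conditions, its discoveries are retained. If it does not, Theorem 4.1 still applies.

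## 5 Discussion

The union null has an unavoidable cost, but this cost can be much smaller than the one paid by knockoff filters. When effects agree across sites, adding sites lowers the required size of each site until $K$ is of order $(s\lambda^2)^{1/3}$. With arbitrary effects a logarithmic saving remains. Once non-mutual signals outnumber the simultaneous ones by a constant factor, order $b^{-2}\log K$ patients per site are necessary for every method.

The results have several limitations. The constants are large, and we have not studied the method numerically. The gains require many signals, so they are more relevant to genomic or phenome-wide studies than to the 37 groups analyzed by Wang et al. (2023). The polynomial gain is proved for equal strengths, and sites with different noise levels generally fall outside $\mathcal P_1$. The knockoffs must be exact. Finally, we have not determined the rate for $0<t<Cs$ with growing $K$, or whether one procedure can adapt to unknown $s$, $b$ and class.

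## Appendix A: Technical lemmas

*Proof of Lemma 2.3.* (i) Under $H_{0m}$, the law of $Y$ given $(X,\widetilde X)$ depends only on $X_{-G_m}$. Exchanging group $m$ therefore preserves the law of $(X,\widetilde X,Y)$. Together with reversing its tie-breaking coin, it negates $U_m$, so $\theta_m=0$.

For any $m\ne m'$, the product $U_mU_{m'}$ does not involve $Y$, because $\phi^2=1$. The same exchange negates this product, so $\mathbb E\,U_mU_{m'}=0$ whether or not the groups are null. The $U_m$ are thus orthonormal, and Bessel's inequality gives $\|\theta\|\le1$.

(ii) The signs of one patient have covariance $\Sigma=I-\theta\theta^\top$. We first show that $\Sigma\preceq2\,\mathrm{diag}(\Sigma)$. For a vector $v$, let $P$ and $N$ be the sums of the positive and negative parts of the numbers $v_m\theta_m$. Cauchy–Schwarz gives $P+N\le\|v\|$, so

$$2\sum_mv_m^2\theta_m^2\le2(P^2+N^2)=(P+N)^2+(P-N)^2\le\|v\|^2+(v^\top\theta)^2.$$

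This rearranges to $v^\top\Sigma v\le2\sum_mv_m^2(1-\theta_m^2)$.

Now index all patients by $i$, and write $U_{im}$ for their signs and $\Sigma_i$ for the covariances. Since the signs take two values, there is an expansion

$$T_m=\sum_Ic_{I,m}\prod_{i\in I}(U_{im}-\mathbb EU_{im})$$

over sets $I$ of patients. Patients are independent, so terms with different $I$ are uncorrelated. Let $\Sigma_I$ be the entrywise product of the $\Sigma_i$ for $i\in I$. Then

$$\mathrm{Var}\Big(\sum_mT_m\Big)=\sum_{I\ne\emptyset}c_I^\top\Sigma_Ic_I,\qquad\sum_m\mathrm{Var}(T_m)=\sum_{I\ne\emptyset}c_I^\top\mathrm{diag}(\Sigma_I)c_I.$$

In $\Sigma_I$, bound one factor by twice its diagonal. The Schur product theorem then gives $\Sigma_I\preceq2\,\mathrm{diag}(\Sigma_I)$. ∎

**Lemma A.1.** The function $\psi_r$ is odd and increasing. For $0\le\theta<1$,

$$1-\psi_r(\theta)^2\le e^{-r\theta^2/41},\qquad\operatorname{artanh}\psi_r(\theta)\ge\theta\sqrt{r/41}.$$

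*Proof.* Oddness follows by symmetry. With $r=2j+1$, differentiating the binomial tail gives

$$\psi_r'(\theta)=r\binom{2j}j4^{-j}(1-\theta^2)^j\ge\sqrt{r/2}\,(1-\theta^2)^j.$$

If $r\theta^2\le6$, then $(1-x^2)^j\ge2/3$ on $[0,\theta/3]$. Hence $\psi_r(\theta)^2\ge2r\theta^2/81\ge r\theta^2/41$. If $r\theta^2>6$, Hoeffding's inequality gives $1-\psi_r(\theta)^2\le4e^{-r\theta^2/2}\le e^{-r\theta^2/4}$. This proves the first bound. The second follows from $(1-\tanh^2z)^{-1}=\cosh^2z\le e^{z^2}$. ∎

**Lemma A.2.** (C1)–(C4) are certificates with the stated constants. Moreover $0\le\mathbb EL_{km}\le1$, and

$$\mathbb EL_{km}\le4\exp\big(-b\sqrt{Dn'}/6\big)\qquad\text{if }|\theta_{km}|\ge b.\tag{3}$$

*Proof.* For (C1), the vectors $Z^{(1)}_m,Z^{(2)}_m$ are conditionally i.i.d., with mean $x$ given by $x_k=1-\psi_r(\theta_{km})/\tau_m$. Writing $\bar x$ for the average of the $x_k$,

$$g_m=2x^\top\Gamma x=2\sum_k(x_k-\bar x)^2+2\gamma K\bar x^2.\tag{4}$$

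If $m\in\mathcal H$, then some $x_k=1$, and $g_m\ge2(1-\bar x)^2+2\bar x^2\ge1$.

The covariance $\Omega$ of $Z^{(1)}_m$ is diagonal, with

$$\Omega_{kk}=\tau_m^{-2}-(1-x_k)^2\le\rho+\min(1,2|x_k|).$$

Using $\gamma I\preceq\Gamma\preceq I$,

$$\mathrm{Var}(T_m)=8x^\top\Gamma\Omega\Gamma x+4\,\mathrm{tr}(\Gamma\Omega\Gamma\Omega)\le4(1+\rho)g_m+8K\rho^2+32\|x\|^2.$$

Since $\|x\|^2\le g_m/(2\gamma)$, this is at most $\alpha g_m+\nu$.

For (C3), Chebyshev's inequality shows that the mean at a null site has absolute value below $b/2$ with probability at least $1/2$. Also $\mathbb ET_m^2=2g_m$.

For (C2) and (C4), independence of the batches gives $\mathbb EL_{km}=Q(\psi_r(\theta_{km})^2)^2$. We have $Q(0)=1$ and $|Q|\le1$ on $[0,1]$, which gives the conditions on the means. The roots $y_i$ are positive, and $z^D\le\mathrm{Ch}_D(z)\le(2z)^D$ for $z\ge1$. Hence $|L_{km}|\le Q(-1)^2\le36^D$. With independence of the sites, this gives both variance bounds.

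Finally,

$$\mathrm{Ch}_D\Big(\frac{1+\delta}{1-\delta}\Big)=\cosh\big(2D\operatorname{artanh}\sqrt\delta\big).\tag{5}$$

So $Q^2\le4\exp(-4D\operatorname{artanh}\psi_0)$ on $[\delta,1]$. Lemma A.1 and $r\ge n'/(12D)$ give (3). ∎

From now on, write $\Theta=\sum_{m\in A}g_m$. This is a function of the proposal data, and $\Theta\ge|A\cap\mathcal H|$. By Lemma 2.3, conditionally on the proposal data,

$$\mathbb ET=\Theta,\qquad\mathrm{Var}(T)\le2(\alpha\Theta+\nu|A|).\tag{6}$$

**Lemma A.3.** There is $\eta=\eta(q)\in(0,1/4]$ with the following property. If $|\mathcal S|=s$ and each of $\alpha$, $\nu$, $\mathbb E|\mathcal S\setminus A|$ and $\mathbb E\Theta$ is at most $\eta s$, then the power is at least $1-q$.

*Proof.* With probability at least $1-2\sqrt\eta$, both $|\mathcal S\setminus A|$ and $\Theta$ are at most $\sqr\eta\,s$. On this event $s/2\le|A|\le2s$, and (6) gives $\mathrm{Var}(T)\le6\eta s^2$. So $T\le\Theta+\eta^{1/4}s$ except with conditional probability $6\sqrt\eta$.

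The left side of (2) is then at most $(\sqrt\eta+\eta^{1/4}+\eta/q+\sqrt{8\eta/q})s$, which is below $qs/2$ for small $\eta$. The power is therefore at least $(1-8\sqrt\eta)(1-\sqrt\eta)$, which exceeds $1-q$ for small $\eta$. ∎

## Appendix B: Proof of Theorem 4.1

Condition on the proposal data, and put $a=|A|$. If $|A\cap\mathcal H|\le qa$, the FDP is at most $q$ whatever Step 4 returns.

Otherwise $d=\Theta-qa>0$. Let $\kappa=\alpha/q+\sqrt{2(\alpha+\nu)a/q}$. Returning $A$ requires $T\le\Theta-(d+\kappa)$. By (6),

$$\mathrm{Var}(T)\le2\alpha d+2(\alpha+\nu)a\le q(2d\kappa+\kappa^2)\le q(d+\kappa)^2.$$

By Chebyshev's inequality, $A$ is returned with conditional probability at most $q$. In both cases the conditional expectation of the FDP is at most $q$. ∎

## Appendix C: Proof of the main theorem (Theorem 4.2)

Write $u=nb^2$. We take $C$ large in terms of $q$. In particular, $\lambda\ge\log\log s\ge1$.

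### C.1 Upper bounds

We may assume that the class is nonempty, so $b^{-2}\ge s$ and $n\ge CsR_j$. This ensures that all batches used below are nonempty. Take $n'=\lfloor n/2\rfloor\ge n/3$. We verify the conditions of Lemma A.3. By Hoeffding's inequality, a mean of $N$ independent signs differs from its expectation by $b/2$ or more with probability at most $2e^{-Nb^2/8}$.

**Class $\mathcal P_1$.** Use $A_1$ and (C1), with $\gamma=\max\{1/K,40/(\eta s)\}$. Here $r\ge n/18$, so Lemma A.1 gives $\rho\le(e^{u/738}-1)^{-1}$. Put $C_1=C/738\ge1$. Applying $(1+x)^{C_1}-1\ge C_1x$ and $e^x-1\ge x$ to the two terms of $R_1$ gives

$$\rho\le C_1^{-1}\min\{\sqrt{s/K},\,K\}.$$

Thus $\alpha\le4\sqrt s/C_1+\eta s/2$ and $\nu\le8s/C_1^2$. Both are at most $\eta s$ for large $C$.

Let $m\in\mathcal S$. Its votes have a common mean $\psi$ with $|\psi|\ge\psi_0$. If $\bar B$ is the average proposal vote, the choice of $\tau_m$ gives $|\tau_m-\psi|\le2|\bar B-\psi|$. By (4),

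$$\mathbb Eg_m\le2\gamma K\cdot\frac{4(1-\psi^2)}{K\psi_0^2}\le8\gamma\rho\le\frac{8(1+40/\eta)}{C_1}\le\frac\eta2.$$

Every other group has $g_m=2\gamma K\le(80/\eta)(1+K/s)$.

The list $A_1$ misclassifies each group with probability at most $p=2e^{-Ku/16}$. Since $K\ge2$, we have $Ku\ge C\{\lambda+\log(1+K/s)\}$. For large $C$, it follows that $p\le\eta$ and $2\gamma KMp\le\eta s/2$, as required.

**Class $\mathcal P_3$.** Use $A_3$ and (C3), and put $p=2e^{-u/24}\le e^{-u/48}$. A simultaneous signal is omitted from $A_3$ with probability at most $Kp$, and has $g_m\le2Kp$. A non-mutual signal enters with probability at most $p$. A group that is null everywhere enters with probability at most $p^K$. Since $g_m\le2$,

$$\mathbb E|\mathcal S\setminus A_3|\le sKp,\qquad\mathbb E\Theta\le2sKp+2tp+2Mp^K.$$

Both are at most $\eta s$ for large $C$. When $t=0$, the same calculation needs only that $u$ be a large multiple of $\lambda/K+\log K$.

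**Class $\mathcal P_2$.** If $K>\sqrt s$, then $R_2\ge\lambda/K+\frac13\log K$, and the preceding case applies with $t=0$.

Suppose $K\le\sqrt s$. Use $A_2$ and (C2), with $D=\lfloor\log s/30\rfloor\ge\log s/60$. Then $\nu\le s^{3/4}\le\eta s$ and $b^2Dn'\ge(C/270)\log^2K$. By (3), $g_m\le\eta/2$ for $m\in\mathcal S$ when $C$ is large. Every other group has $g_m=K$.

Let $h=\lfloor(n-n')/2\rfloor$ and $v=hb^2\ge u/6$. A group enters $A_2$ when $S_m=h\sum_k\bar U'_{km}\bar U''_{km}$ is at least $Kv/2$. For a signal, $\mathbb ES_m\ge Kv$ and $\mathrm{Var}(S_m)\le2\mathbb ES_m+K$. It is therefore omitted with probability at most $8/(Kv)+4/(Kv^2)\le\eta$.

For a null group, $\sqrt h\,\bar U'_{km}$ and $\sqrt h\,\bar U''_{km}$ are independent and 1-subgaussian. So for $0\le x\le1/2$,

$$\mathbb Ee^{xS_m}\le(1-x^2)^{-K/2}\le e^{Kx^2}.$$

Taking $x=\min(v/4,1/2)$ bounds its entry probability by $p=\exp\{-K\min(v,v^2)/16\}$.

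Put $y=(\lambda+\log K)/K$. We claim that $y+\sqrt y\le4R_2$. If $K\le\log^3s$, this holds because $\log K\le3\lambda$. Otherwise it follows from

$$\frac{\log K}K\le\sqrt{\frac{\log K}K}\le\frac{\log^2K}{\log s}\le\frac{3\log^2K}{2\log(sK)}.$$

Hence $\min(v,v^2)\ge Cy/24$. The null groups contribute at most $MKp\le s\exp\{-(C/384-1)Ky\}\le\eta s/2$ to $\mathbb E\Theta$. This proves (a).

### C.2 Lower bounds from locating the signals

Suppose that a procedure has FDR at most $q$ in all Gaussian linear models, and power at least $1-q$ on those in $\mathcal P_j$. It suffices to bound $u$ below by a constant multiple of each term of $R_j$. Knockoffs are generated from the covariates by a known mechanism, so we regard them as internal randomization. Put $\beta_0=4b$. Class membership of the alternatives below follows from (1) and the assumed bound on $b$.

Take $s$ disjoint blocks of $N$ groups. Consider a prior, independent across blocks and with $\sigma_k=1$, under which $\mathcal S=\{J_1,\dots,J_s\}$ and $J_i$ is uniform on block $i$. We claim that for $N\ge N_0(q)$, the mutual information satisfies

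$$\max_iI(J_i;\text{data})\ge c_0\log N,\qquad c_0=c_0(q)>0.\tag{7}$$

Let $C_0=1/(1-2q)$. If $|\widehat{\mathcal S}|>C_0s$, then the FDP exceeds $2q$, so this event has probability at most $1/2$. Replace the selection by the empty set on this event. The resulting set has size at most $C_0s$. It contains $J_i$ with probability at least $1/2-q$, on average over $i$. For an independent copy of $J_i$, this average is at most $C_0/N$. By data processing and convexity of relative entropy,

$$\frac1s\sum_iI(J_i;\text{data})\ge(1/2-q)\log(N/C_0)-\log2,$$

which proves (7).

To bound $I(J_i;\text{data})$ from above, reveal the coefficients in the other blocks. The information is then at most the expected Kullback–Leibler divergence of the law given $J_i$ from any reference law not depending on $J_i$. We use four priors.

1. Let $N=\lfloor M/s\rfloor$, and give $J_i$ the coefficient $\beta_0$ at every site. Against a reference with a zero block, the divergence is $Kn\beta_0^2/2$. Thus $u\gtrsim\lambda/K$ in all three classes.

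2. For $\mathcal P_2$, give those coefficients independent random signs. The mixture $\frac12N(a,1)+\frac12N(-a,1)$ has divergence at most $\log\cosh(a^2)\le a^4/2$ from $N(0,1)$. At each site, $a^2\sim\beta_0^2\chi^2_n$. The total divergence is at most $\frac32Kn^2\beta_0^4$, so $u\gtrsim\sqrt{\lambda/K}$.

3. For $\mathcal P_3$, let $N=\lfloor t/s\rfloor$. At sites $2,\dots,K$, give every group in the block the coefficient $\beta_0$. At site 1, give it only to $J_i$. Against a reference with a zero block at site 1, the divergence is $n\beta_0^2/2$. Thus $u\gtrsim\log(t/s)$.

4. For $\mathcal P_3$, let $N=N_0$. The reference gives the whole block the coefficient $\beta_0$ at every site. Under the prior, each group other than $J_i$ has its coefficient set to zero at one independently and uniformly chosen site.

For the fourth prior, let $\Delta,\Delta'$ be independent draws of the change from the reference, given $J_i$. With $\mathbf X^k$ the design matrix,

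$$1+\chi^2=\mathbb E\exp\sum_k\langle\mathbf X^k\Delta^k,\mathbf X^k\Delta'^k\rangle.$$

Only sites changed by both draws contribute. There are at most $N$ of them, and there is at least one with probability at most $N^2/K$. Since $\langle x,x'\rangle\le\|(x+x')/2\|^2$ and $N\beta_0^2\le1/4$, each contributes an expected factor of at most $(1-2N\beta_0^2)^{-n/2}\le e^{2nN\beta_0^2}$. So (7) gives

$$c_0\log N\le\log\big(1+N^2K^{-1}e^{2nN^2\beta_0^2}\big).$$

Hence $u+1\gtrsim\log K$. The third prior gives $u\gtrsim1$, so $u\gtrsim\log K$.

### C.3 Lower bounds from verifying the signals

Put $\epsilon=(1-2q)/4$. Whenever $\mathcal S\subseteq[s]$,

$$\mathrm{FDP}\ge\frac{|\widehat{\mathcal S}\cap[s]|-|\mathcal S|}s.\tag{8}$$

Indeed, if $a=|\widehat{\mathcal S}\cap[s]|$ exceeds $|\mathcal S|$, the FDP is at least $(a-|\mathcal S|)/a$, and $a\le s$.

We construct two priors on Gaussian linear models whose coefficients vanish outside $[s]$. The first is supported on the class. The second has $\mathbb E|\mathcal S|=\epsilon s$. If their data laws are within total variation distance $\epsilon$, then (8) gives $q\ge1-q-2\epsilon=1/2$, a contradiction.

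Under the second prior, each coefficient in $[K]\times[s]$ will vanish independently with probability $w=1-\epsilon^{1/K}$. Note that

$$\frac3{4K}\le w\le\min\Big\{\frac{\log(1/\epsilon)}K,\ 1-\sqrt\epsilon\Big\}.\tag{9}$$

**Class $\mathcal P_1$.** Under the first prior, all $sK$ coefficients equal $\beta_0$ and $\sigma_k=1$. Under the second, each is $0$ with probability $w$ and $\beta_0/(1-w)$ otherwise.

Let $\Delta^k$ be the difference between the coefficient vectors. Its entries are independent and centered. They are bounded by $\bar\beta=\beta_0/\sqrt\epsilon$ and have variance at most $w\bar\beta^2$. For large $C$ we have $s\bar\beta^2\le1/2$. Under the second prior, set $\sigma_k^2=1-\|\Delta^k\|^2$.

Let $E=Y-\beta_0\sum_{m\le s}X_m$. Under the first prior, $(X,E)$ is standard normal. By Mehler's formula, with $h_j$ the normalized Hermite polynomials, the likelihood ratio of one patient given $\Delta$ is

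$$\sum_{j\ge0}\|\Delta\|^jh_j(X^\top\Delta/\|\Delta\|)\,h_j(E).$$

Two such ratios have inner product $\sum_jx^j=(1-x)^{-1}$, where $x=\langle\Delta,\Delta'\rangle$. For independent $\Delta,\Delta'$, therefore,

$$1+\chi^2=\{\mathbb E(1-x)^{-n}\}^K.$$

For $|x|\le1/2$, Taylor's theorem gives

$$(1-x)^{-n}\le1+nx+n^2x^2e^{5n|x|}\le nx+\cosh(8nx).$$

The variable $x$ is a sum of $s$ independent centered terms. Each is bounded by $\bar\beta^2$ and has variance at most $w^2\bar\beta^4$. With $y=8n\bar\beta^2$, expanding their moment generating functions gives

$$\mathbb Ee^{\pm8nx}\le\exp\{sw^2(e^y-1-y)\}\le\exp\{sw^2(e^y-1)^2\}.$$

Suppose that $y\le c_1\log(1+\sqrt{K/s})$ with $c_1\le1$. Then $e^y-1\le c_1\sqrt{K/s}$. By (9), $1+\chi^2\le\exp\{c_1^2\log^2(1/\epsilon)\}$. For small $c_1$ the total variation distance is at most $\epsilon$, which is impossible. Hence $u\gtrsim\log(1+\sqrt{K/s})$.

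**Class $\mathcal P_2$.** Define $z>0$ by $\cosh^2z=1/w$, and let $D=\lceil4\log(sK)\rceil$. By (9), $z\gtrsim\log K$ and $z\le D$. Put $\sqrt\delta=\tanh(z/D)\ge z/(2D)$.

Let $y_0<\dots<y_D$ be the points of $[\delta,1]$ where $\mathrm{Ch}_D\{(1+\delta-2y)/(1-\delta)\}$ equals $1,-1,1,\dots$. Let $\ell_i$ be the values at $0$ of their Lagrange basis polynomials, so that $P(0)=\sum_i\ell_iP(y_i)$ for $\deg P\le D$. The sign of $\ell_i$ is $(-1)^i$. Hence $\sum_i\ell_i=1$ and, by (5), $\sum_i|\ell_i|=\cosh2z$. It follows that $\sum_i\ell_i^+=1/w$.

Let $\pi_1$ put mass $w\ell_i^+$ at $y_i$. Let $\pi_0$ put mass $w$ at $0$ and $w\ell_i^-$ at $y_i$. These are probability measures with the same first $D$ moments.

Take $\sigma_k=1$. Draw the $sK$ coefficients independently as $\pm\bar\beta\sqrt y$, with a fair sign and

$$\bar\beta=\beta_0/\sqrt\delta\le8bD/z.$$

Use $y\sim\pi_1$ for the first prior and $y\sim\pi_0$ for the second. Since $D/z\lesssim\log s$, the assumption on $b$ gives $s\bar\beta^2\le1$. By (1), the first prior is supported on $\mathcal P_2$. The two coefficient laws have the same first $2D$ moments.

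Change the prior one coefficient at a time. Given the designs and all other coefficients, the affected part of the data is a single $N(a\beta,1)$ observation, where $a$ is the norm of the corresponding column. Its likelihood ratio against $N(0,1)$ is $\sum_j(a\beta)^jh_j/\sqrt{j!}$. By Cauchy–Schwarz, the squared total variation distance between the two mixtures is at most

$$\sum_{j>2D}\frac{(a\bar\beta)^{2j}}{j!}\le e^{-2D}\exp(e\,a^2\bar\beta^2).$$

Since $a^2\sim\chi^2_n$ and $2e\bar\beta^2\le1/2$, its expectation is at most $\exp(-2D+2en\bar\beta^2)$.

Suppose that $u\le z^2/(384D)$. Then $6n\bar\beta^2\le D$, and each replacement changes the data law by at most $e^{-D/2}\le(sK)^{-2}$ in total variation. The total over all replacements is at most $1/(sK)\le\epsilon$, which is impossible. Hence $u\gtrsim\log^2K/\log(sK)$. Together with C.2, this proves (b). ∎

## Appendix D: Proofs of Theorem 4.4 and Corollary 4.5

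*Proof of Theorem 4.4.* Fix a site. Let $\mathbf X^\circ,\widetilde{\mathbf X}^\circ$ be the first $s$ columns of its exchanged matrices. By Definition 2.1, the exchanged matrices are independent of the bits. Put $\Delta=\beta_0(\mathbf X^\circ-\widetilde{\mathbf X}^\circ)/2$, and let $\xi$ denote the first $s$ bits. Then

$$E:=\mathbf Y-\beta_0(\mathbf X^\circ+\widetilde{\mathbf X}^\circ)\mathbf 1/2=\Delta\xi+\varepsilon.$$

Let $\Lambda=\|\Delta\|_{\mathrm{op}}^2$ and $\Delta'=(\Lambda I-\Delta^\top\Delta)^{1/2}$. Reveal also $E'=\Delta'\xi+\varepsilon'$, with fresh standard normal noise. Given the exchanged matrices and $\xi$,

$$F:=\Delta^\top E+\Delta'E'\sim N(\Lambda\xi,\Lambda I).$$

Since $\|\Delta\xi\|^2+\|\Delta'\xi\|^2=\Lambda s$ does not depend on $\xi$, the posterior of $\xi$ is proportional to $\exp(F^\top\xi)$. The bits are thus conditionally independent with means $\tanh F_m$. Those with $m>s$ are fair, and we set $F_m=0$ for them.

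This posterior can be generated as follows. Independently for each $m$, declare the bit *free* with probability $1-|\tanh F_m|$ and make it a fair coin. Otherwise set it to $\mathrm{sign}F_m$. For $m\le s$, the probability of not being free is

$$\mathbb E|\tanh F_m|=\mathbb E(\xi_m\,\mathrm{sign}F_m)=\mathbb E\{2\Phi(\sqrt\Lambda)-1\},$$

where $\Phi$ is the standard normal distribution function.

An $n\times s$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt s$ (Davidson and Szarek, 2001, Theorem II.13). Both $\mathbf X^\circ$ and $\widetilde{\mathbf X}^\circ$ are such matrices, so $\mathbb E\sqrt\Lambda\le z:=\beta_0\sqrt{2(n+s)}$. By concavity, the probability above is at most $2\Phi(z)-1$. This is at most $(1-e^{-z^2})^{1/2}$, because the square $[-z,z]^2$ lies in the disc of radius $\sqrt2z$.

Carry out this construction independently at all sites, and let $\mathcal E$ be the set of free bits. Only groups in $[s]$ can have no free bit, and their expected number is at most $s(1-e^{-z^2})^{K/2}$. Apply Definition 4.3 conditionally on $\mathcal M$, the vectors $E'$ and $\mathcal E$. Inequality (8), with the groups having no free bit in place of $\mathcal S$, gives

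$$q\ge\mathrm{Power}-(1-e^{-z^2})^{K/2}.\qquad∎$$

*Proof of Corollary 4.5.* For $K\le s$ we have $\log(1+\sqrt{K/s})\asymp\sqrt{K/s}$, so Theorem 4.2 gives the rate. If the sites are known to be identical, the rate is $s\lambda/K$. It is attained by returning $A_1$, and the first prior in C.2 gives the lower bound. The two terms balance at $K=(s\lambda^2)^{1/3}\le s$.

For a knockoff filter, apply Theorem 4.4 with $\beta_0=4b$. Power $1-q$ requires

$$e^{-32b^2(n+s)}\le1-(1-2q)^{2/K}\le\min\Big\{2q,\ \frac2K\log\frac1{1-2q}\Big\}.$$

Thus $b^2(n+s)\ge c_2\log K$ for some $c_2(q)>0$. Since $sb^2=1/C$, this gives $n\gtrsim s\log K$ when $C$ is large. ∎

## Appendix E: Proof of Theorem 4.6

For all large $s$, the assumptions give $|\mathcal S_b|\ge s/2$, so $b^2\le2/s$ by Lemma 2.3(i). Then $n'b^2\log s\to\infty$ implies $n'\ge4D$ eventually, and (C4) is well defined. Its constants are $\alpha=0$ and $\nu\le\sqrt s$.

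Condition on proposal data satisfying the two assumed inequalities. Every $g_m$ is at most $1$, and $g_m\le\sum_k\mathbb EL_{km}$. By (3),

$$\frac\Theta{|A|}\le q-\epsilon+4K\exp\big(-b\sqrt{Dn'}/6\big)=q-\epsilon+o(1).$$

By (6), $\mathrm{Var}(T/|A|)\le2s^{-1/2}$. The remaining term on the left of (2), divided by $|A|$, is at most $\sqrt{2/q}\,s^{-1/4}$. These bounds are uniform over the conditioning, so (2) holds with probability tending to one. ∎
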